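# A SHORT PROOF OF CONVERGENCE FOR THE DISCRETE CHEEGER PROJECTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlier, Comte and Peyré approximate maximal Cheeger sets by projecting onto a ball of weighted total variation, and they prove that a finite difference version of this projection converges on the unit square. We give a short proof of that theorem, for continuous positive weights and any $L^2$ datum. One averaging operator sends the continuous ball into the discrete one and the discrete ball into the continuous one, and the parallelogram identity then gives convergence. For Lipschitz weights sampled at the nodes and bounded data discretized by cell means, the same operator yields an $L^2$ error of order $h^{1/4}$.

**Mathematics Subject Classification.** 49Q10, 65K10.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz open set, and let the weights $f\in L^\infty(\Omega)$ and $g\in C^0(\overline\Omega)$ be bounded below by a positive constant. Functions on $\Omega$ will always be extended by zero. The derivative $Dw$ of $w\in BV(\Omega)$ is then a measure on $\overline\Omega$ which includes the jump across $\partial\Omega$, and we set

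$$G(w):=\int_{\overline\Omega}g\,\mathrm d|Dw|=\int_\Omega g\,\mathrm d|Dw|+\int_{\partial\Omega}g|w|\,\mathrm d\mathcal H^{d-1},$$

with $G=+\infty$ outside $BV$. The weighted Cheeger constant is

$$\Lambda:=\inf\left\{\frac{G(w)}{\int_\Omega f|w|}\ :\ w\in BV(\Omega),\ w\neq0\right\},\tag{1.1}$$

and a Cheeger set is a subset of $\Omega$ whose characteristic function attains this infimum. Consider the closed convex set

$$K:=\{w\in L^2(\Omega)\ :\ G(w)\le1\},$$

and let $\Pi_K$ be the projection onto $K$ for the norm $\|w\|:=(\int_\Omega fw^2)^{1/2}$. By a result of Buttazzo, Carlier and Comte [2], $\Pi_K(1/\varepsilon)$ tends to a multiple of the characteristic function of the largest Cheeger set as $\varepsilon\to0$. Carlier, Comte and Peyré [5] based a numerical method on this fact. Their main theorem [5, Thm. 4.1] states that, on the unit square, the finite difference approximations of $\Pi_K(u^0)$ converge for every $u^0\in L^2(\Omega)$. Our purpose is to prove this theorem more simply.

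The proof in [5] extracts a limit by compactness in $BV$. It shows that this limit is admissible through a dual description of $K$ and a discrete summation by parts. It identifies the limit through Riemann sums and an approximation theorem in $BV$, and finally passes from weak to strong convergence. We need none of these steps. We average over a moving square of side $\sqrt h$, where $h$ is the mesh size. A single application of Fubini's theorem shows that this operation, suitably normalized, maps each of the two constraint sets into the other. The weight $g$, which is $C^1$ in [5], only needs to be continuous.

The closest earlier argument is that of Wang and Lucier [8] for the Rudin–Osher–Fatemi model (see also Lai, Lucier and Wang [7]). The idea of comparing the two problems in both directions by smoothing, and then using strong convexity, comes from their work, as does the order $h^{1/4}$. They bound the consistency error of the scheme through higher derivatives and differences of the smoothed functions. Box averages, and contraction of a convex domain towards an interior point, are also classical devices. What we add is the pointwise comparison in Lemma 4.3. It replaces the consistency estimates and handles both directions at once, together with the weight and the boundary term.

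Section 2 explains why some averaging is needed. Section 3 treats the selection theorem of [2], which is used only in Corollary 5.2. Section 4 contains the convergence theorem and its entire proof, and can be read on its own. Section 5 gives an error estimate and an extension.

## 2. Motivations

Take $d=2$ and $g=1$. If the total variation is built on the $\ell^1$ norm, a step function has the same discrete and continuous variation, and taking cell means does not increase the variation. The two problems can then be compared directly, as in Dominguez and Milman [6, Sect. 9.2] in the periodic setting.

Both facts fail for the Euclidean norm. A unit jump along a staircase that follows $x_1+x_2=1$ costs $\sqrt2\,h$ per step for forward differences, whereas its true variation is $2h$ per step. Conversely, a straight unit jump along $x_1=x_2$ has variation $\sqrt2\,h$ per step, whereas its cell means cost $(1+1/\sqrt2)h$.

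These discrepancies arise because the two components of the gradient are displaced in different ways, by distances of order $h$. A window much wider than $h$ hardly notices such displacements. This is what we exploit in Section 4.2.

## 3. Selection of the maximal Cheeger set

Let $\Phi:\mathbb R\to\mathbb R$ be even and strictly convex, with $\Phi(0)=0$. We recall from [1] that $G$ is lower semicontinuous in $L^1$, that $\{G\le1\}$ is compact in $L^1(\Omega)$, and that $G(w)=\int_0^\infty G(\chi_{\{w>t\}})\,\mathrm dt$ for $w\ge0$. In particular, for $\varepsilon>0$ the problem

$$\sup\left\{\int_\Omega f\,(w-\varepsilon\Phi(w))\ :\ G(w)\le1\right\}\tag{3.1}$$

has a unique solution $u_\varepsilon$. When $\Phi(t)=t^2/2$, completing the square gives $u_\varepsilon=\Pi_K(1/\varepsilon)$.

The next result is quoted in [5] from [2]. We include a proof for completeness; its ingredients are those of [2,4].

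**Theorem 3.1.** *There is a Cheeger set $C_0$ containing every Cheeger set up to a null set, and $u_\varepsilon\to\chi_{C_0}/G(\chi_{C_0})$ in $L^1(\Omega)$ as $\varepsilon\to0^+$.*

*Proof.* The functional $J(w):=G(w)-\Lambda\int fw$ is nonnegative, subadditive and lower semicontinuous. Suppose that $J(w)=0$ and $w\ne0$. Then $w\ge0$ by (1.1), and the coarea formula gives $J(\chi_{\{w>t\}})=0$ for almost every $t>0$. Letting $t\to0$, we see that $\{w>0\}$ is a Cheeger set.

Since $G(|w|)\le G(w)$, the maximum of $\int fw$ on $\{G\le1\}$ is $1/\Lambda$, and every maximizer satisfies $J(w)=0$. Hence Cheeger sets exist. If $A$ is one of them, then $e_A:=\chi_A/G(\chi_A)$ is a maximizer, and using it as a competitor in (3.1) gives

$$0\le\frac1\Lambda-\int fu_\varepsilon\le\varepsilon\left(\int f\Phi(e_A)-\int f\Phi(u_\varepsilon)\right).$$

By Fatou's lemma, any $L^1$ cluster point $w$ of $(u_\varepsilon)$ is therefore a maximizer with $\int f\Phi(w)\le\int f\Phi(e_A)$ for every Cheeger set $A$.

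Let $C$ be a Cheeger set. Since $J(w+\chi_C)=0$, the set $A:=\{w>0\}\cup C$ is a Cheeger set too. The functions $w$ and $e_A$ vanish outside $A$ and have the same integral against $f$, so the strict Jensen inequality on $A$ forces $w=e_A$. Thus $C_0:=\{w>0\}$ contains every Cheeger set $C$, and $w=e_{C_0}$. The cluster point is unique, and convergence follows by compactness. $\square$

## 4. Discretization and projection

### 4.1. Discretization

From now on $\Omega=(0,1)^2$ and $u^0\in L^2(\Omega)$. The weights $f$ and $g$ are continuous and bounded below by a positive constant on a neighbourhood of $\overline\Omega$.

We recall the scheme of [5]. Let $h=1/N$ and $C_{ij}:=(ih,(i+1)h)\times(jh,(j+1)h)$. Let $E_h$ be the space of matrices $(u_{i,j})_{0\le i,j\le N}$, with $u_{i,j}:=0$ for all other indices. For $-1\le i,j\le N$, the discrete gradient $\nabla^hu_{i,j}$ has components

$$\partial^h_1u_{i,j}:=\begin{cases}(u_{i+1,j}-u_{i,j})/h&\text{if }j<N,\\0&\text{if }j=N,\end{cases}\qquad\partial^h_2u_{i,j}:=\begin{cases}(u_{i,j+1}-u_{i,j})/h&\text{if }i<N,\\0&\text{if }i=N.\end{cases}$$

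Set

$$G_h(u):=h^2\sum_{i,j=-1}^Ng^h_{i,j}|\nabla^hu_{i,j}|,\qquad F_h(u):=h^2\sum_{i,j=0}^{N-1}f^h_{i,j}(u_{i,j}-u^0_{i,j})^2.$$

The discrete data may be any consistent approximations. By this we mean that $f^h_{i,j}-f(ih,jh)$ and $g^h_{i,j}-g(ih,jh)$ tend to $0$ uniformly, and that the step function with values $u^0_{i,j}$ tends to $u^0$ in $L^2(\Omega)$. Nodal values of the weights and cell means of $u^0$ are an example. The discrete problem is

$$\inf\{F_h(u)\ :\ u\in K_h\},\qquad K_h:=\{u\in E_h\ :\ G_h(u)\le1\}.\tag{4.1}$$

It has a solution $u^h$, because $G_h$ controls every entry except $u_{N,N}$, which plays no role.

For $u\in E_h$, let $\bar u$ be the function equal to $u_{i,j}$ on each cell $C_{ij}\subset\Omega$ and to $0$ outside $\Omega$. We put $v_h:=\overline{u^h}$.

**Theorem 4.1.** *As $h\to0$, we have $v_h\to\Pi_K(u^0)$ strongly in $L^2(\Omega)$, and $Dv_h\to D\Pi_K(u^0)$ weakly $\star$ in the space $\mathcal M(\overline\Omega,\mathbb R^2)$ of vector measures on $\overline\Omega$.*

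We regard $\nabla^hu$ as the vector field on $\Omega_h:=(-h,1+h)^2$ equal to $\nabla^hu_{i,j}$ on $C_{ij}$, extended by zero. By the uniform continuity and positivity of the weights, we have, uniformly in $u\in E_h$,

$$G_h(u)=(1+o(1))\int_{\Omega_h}g|\nabla^hu|,\qquad\sqrt{F_h(u)}=(1+o(1))\|\bar u-u^0\|+o(1).\tag{4.2}$$

Moreover, for every Borel set $A$ and $k=1,2$,

$$|D_k\bar u|(A)\le\int_{A+[-h,h]^2}|\partial_k^hu|.\tag{4.3}$$

Indeed, $D_1\bar u$ is carried by the vertical edges of the grid. The jump from $C_{ij}$ to $C_{i+1,j}$ is $h\,\partial_1^hu_{i,j}$, except on the side $x_1=1$, where it is $h(\partial^h_1u_{N-1,j}+\partial^h_1u_{N,j})$. So the mass of each edge is at most the integral of $|\partial_1^hu|$ over one or two adjacent cells, and no cell is used twice. The case $k=2$ is symmetric.

Finally, for $w\in L^2(\Omega)$, let $Pw\in E_h$ be the matrix of the means of $w$ on the cells $C_{ij}$. Its entries vanish when $i=N$ or $j=N$. The maps $w\mapsto\overline{Pw}$ are contractions of the unweighted space $L^2(\Omega)$ and converge strongly to the identity.

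The theorem rests on the following lemma, proved in Section 4.2.

**Lemma 4.2.** *For small $h$ there is a linear operator $T=T_h$ on $L^2(\Omega)$ such that:*

(a) *$\|Tw\|\le\|w\|$, and $Tw\to w$ in $L^2(\Omega)$ as $h\to0$, for every $w\in L^2(\Omega)$;*

(b) *$PTw\in K_h$ for every $w\in K$;*

(c) *$T\bar u\in K$ for every $u\in K_h$.*

*Proof of Theorem 4.1.* Let $v:=\Pi_K(u^0)$ and $r:=\|v-u^0\|$. By (b), $F_h(u^h)\le F_h(PTv)$, and by (a), $\overline{PTv}\to v$. Hence (4.2) gives

$$\|v_h-u^0\|\le r+o(1).$$

Let $m_h:=(v+v_h)/2$. By (c) and convexity, $(v+Tv_h)/2\in K$. Using (a), we get

$$r\le\left\|\frac{v+Tv_h}2-u^0\right\|=\left\|T(m_h-u^0)+\frac{v-Tv}2+(Tu^0-u^0)\right\|\le\|m_h-u^0\|+o(1).$$

The parallelogram identity now yields

$$\|v_h-v\|^2=2\|v_h-u^0\|^2+2r^2-4\|m_h-u^0\|^2\le o(1).$$

It follows that $Dv_h\to Dv$ as distributions on $\mathbb R^2$. These measures are carried by $\overline\Omega$, and their masses are bounded by (4.2) and (4.3) with $A=\mathbb R^2$. They therefore converge weakly $\star$ in $\mathcal M(\overline\Omega,\mathbb R^2)$. $\square$

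### 4.2. The averaging operator

Put $\delta:=\sqrt h$ and $\lambda:=1+\delta\le2$. To each $x\in\mathbb R^2$ we attach a square window and a slightly larger one,

$$W(x):=\lambda x-\delta\Omega,\qquad W^+(x):=W(x)+[-4h,4h]^2,$$

and we define

$$Sw(x):=\frac1{\delta^2}\int_{W(x)}w=\int_\Omega w(x+\delta(x-y))\,\mathrm dy.$$

The factor $\lambda$ takes care of the boundary. If $z=\lambda x-\delta y$ with $y,z\in\Omega$, then $x=(z+\delta y)/(1+\delta)\in\Omega$ by convexity. So $Sw$ vanishes outside $\Omega$.

Since $Sw$ is a dilate of the convolution of $w$ with $\delta^{-2}\chi_{\delta\Omega}$, for $w\in BV(\Omega)$ it is Lipschitz on $\mathbb R^2$, with

$$\partial_kSw(x)=\lambda\delta^{-2}D_kw(W(x))\quad\text{for almost every }x.\tag{4.4}$$

**Lemma 4.3.** *Let $\mu=(\mu_1,\mu_2)$ be a finite vector measure on $\Omega_h$, and let $q:\Omega_h\to\mathbb R^2$ be a measurable field such that*

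$$|q_k(x)|\le\lambda\delta^{-2}|\mu_k|(W^+(x))\quad\text{almost everywhere, for }k=1,2.\tag{4.5}$$

*Then $\int_{\Omega_h}g|q|\le(1+o(1))\int g\,\mathrm d|\mu|$, where $o(1)$ depends only on $h$ and $g$.*

*Proof.* Write $\mu=\sigma|\mu|$ with $|\sigma|=1$. The vector $(|\mu_1|(A),|\mu_2|(A))=\int_A(|\sigma_1|,|\sigma_2|)\,\mathrm d|\mu|$ has length at most $|\mu|(A)$. Hence $|q(x)|\le\lambda\delta^{-2}|\mu|(W^+(x))$.

For $z\in\Omega_h$, the set $A_z:=\{x\in\Omega_h:z\in W^+(x)\}$ lies in a square of side $(\delta+8h)/\lambda$. Its points are within distance $O(\delta)$ of $z$, so $g\le(1+o(1))g(z)$ on $A_z$. By Fubini's theorem,

$$\int_{\Omega_h}g|q|\le\frac\lambda{\delta^2}\int\left(\int_{A_z}g\right)\mathrm d|\mu|(z)\le(1+8\delta)^2(1+o(1))\int g\,\mathrm d|\mu|.\qquad\square$$

*Proof of Lemma 4.2.* By Jensen's inequality, the change of variable $x\mapsto x+\delta(x-y)$ and the uniform continuity of $f$,

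$$\|Sw\|\le(1+o(1))\|w\|\tag{4.6}$$

uniformly in $w$. For $w\in C_c(\Omega)$ we have $Sw\to w$ uniformly. By (4.6) and density, $Sw\to w$ in $L^2$ for every $w\in L^2(\Omega)$.

Let $w\in K$ and $x\in C_{ij}$. With $e_1,e_2$ the coordinate vectors,

$$\partial_k^h(PSw)_{i,j}=\frac1{h^3}\int_{C_{ij}}\int_0^h\partial_kSw(y+se_k)\,\mathrm ds\,\mathrm dy.$$

This also holds when $i=N$ or $j=N$, since both sides then vanish. The right-hand side is an average of $\partial_kSw$ over points $x'\in x+[-2h,2h]^2$, and for these points $W(x')\subset W^+(x)$. By (4.4), condition (4.5) holds with $q=\nabla^h(PSw)$ and $\mu=Dw$. Lemma 4.3 and (4.2) give

$$G_h(PSw)\le(1+o(1))\,G(w).\tag{4.7}$$

Let $u\in K_h$. By (4.4) and by (4.3) with $A=W(x)$, condition (4.5) holds with $q=\nabla S\bar u$ and $\mu=\nabla^hu\,\mathrm dx$. Lemma 4.3 and (4.2) give

$$G(S\bar u)\le(1+o(1))\,G_h(u).\tag{4.8}$$

The three factors $1+o(1)$ in (4.6)–(4.8) do not depend on $w$ or $u$. Let $\kappa_h\to1$ be the largest of these factors and $1$. Then $T:=S/\kappa_h$ satisfies (a), (b) and (c). $\square$

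**Remark 4.4.** A second expression for $G_h$ is displayed in [5]. It exceeds the one above by positive multiples of $|u_{N,0}|$, $|u_{0,N}|$ and $|u_{N,N}|$. The proof covers it too: these entries of $PSw$ vanish, so (4.7) is unchanged, while (4.8) and the bound on $Dv_h$ can only improve.

## 5. Further results

**Convergence rate.** For bounded data the same operator gives an explicit estimate.

**Proposition 5.1.** *In the setting of Section 4, assume that $f$ and $g$ are Lipschitz near $\overline\Omega$ and are discretized by their nodal values. Assume also that $|u^0|\le M$ and that $u^0$ is discretized by its cell means. Then there are $C,h_0>0$, depending only on $f$ and $g$, such that*

$$\|v_h-\Pi_K(u^0)\|^2\le CM\sqrt h\quad\text{for }h\le h_0.$$

*Proof.* Write $v:=\Pi_K(u^0)$. Truncation at $\pm M$ increases neither $G$ nor $G_h$, so $|v|\le M$ and $|v_h|\le M$. The terms $o(1)$ in (4.6)–(4.8) are now $O(\delta)$, so $\kappa_h=1+O(\delta)$.

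For $w\in BV(\Omega)$ we have

$$\|w\|_{L^1}+\delta^{-1}\|Sw-w\|_{L^1}+h^{-1}\|\overline{Pw}-w\|_{L^1}\le C|Dw|(\overline\Omega).$$

The bounds on the first and third terms are Poincaré inequalities. For the second term, integrate the inequality

$$|w(x+\delta(x-y))-w(x)|\le\sqrt2\int_0^\delta|\nabla w|(x+t(x-y))\,\mathrm dt$$

over $x,y\in\Omega$ when $w\in C_c^\infty(\mathbb R^2)$, and mollify in general. Since $v$ and $v_h$ have bounded variation uniformly in $h$ and $u^0$, and cell averaging contracts $L^1$, we obtain

$$\|Tv_h-v_h\|_{L^1}+\|\overline{PTv}-v\|_{L^1}\le C\delta,\qquad\|v-v_h\|_{L^1}\le C.$$

Let $f_h$ be the step function with values $f^h_{i,j}$. By Lemma 4.2, the optimality conditions of the two projections give

$$\int f(u^0-v)(Tv_h-v)\le0,\qquad\int f_h(u^0-v_h)(\overline{PTv}-v_h)\le0.$$

In the second one, $u^0$ may stand in place of its cell means because all other terms are constant on cells. Therefore

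$$\begin{aligned}\|v_h-v\|^2&=\int f(u^0-v)(v_h-v)+\int f(u^0-v_h)(v-v_h)\\&\le\int f(u^0-v)(v_h-Tv_h)+\int f_h(u^0-v_h)(v-\overline{PTv})+\int(f-f_h)(u^0-v_h)(v-v_h)\\&\le CM\delta.\qquad\square\end{aligned}$$

Faster rates are known for other discretizations of the Rudin–Osher–Fatemi model when a Lipschitz dual field exists; see Caillaud and Chambolle [3]. We do not claim that the rate above is optimal.

**Approximation of the maximal Cheeger set.** Taking $u^0=M=1/\varepsilon$ in Proposition 5.1 and applying Theorem 3.1 with $\Phi(t)=t^2/2$, we can let both parameters tend to zero together.

**Corollary 5.2.** *Under the assumptions of Proposition 5.1 on the weights, let $v_{h,\varepsilon}$ be the discrete solution for $u^0=1/\varepsilon$. If $\varepsilon\to0$ and $h/\varepsilon^2\to0$, then $v_{h,\varepsilon}\to\chi_{C_0}/G(\chi_{C_0})$ in $L^1(\Omega)$.*

**Crystalline total variation.** Let $\phi$ be a norm on $\mathbb R^2$ with $\phi(q_1,q_2)=\phi(|q_1|,|q_2|)$. Such a norm is nondecreasing in $|q_1|$ and $|q_2|$, so the proof of Lemma 4.3 remains valid for it. Theorem 4.1 thus holds when $\phi$ replaces the Euclidean norm in the definitions of both $G$ and $G_h$. This includes the $\ell^1$ and $\ell^\infty$ norms used in the numerical experiments of [5].
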